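\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}
\title{On the Spread of Random Interleavers:\\ A Short Proof of a Corrected Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mazumdar, Banerjee and Chaturvedi stated a lower bound on the probability that a random interleaver of blocklength $N$ has spread at least $s$. We show that it is false as stated: it fails at $N=s^2/2$ for every even $s\geq 40$, although interleavers with that spread exist. We then prove it for all $s\geq 3$ and $N\geq 8(s-1)(s-2)$, a range of $s$ which is best possible up to a constant factor. The proof consists of counting, in two ways, the exchanges of two entries of an interleaver. The same count gives their tightened bound for $s\geq 4$ and $N\geq 8s(s-1)$. For fixed $s\geq 4$ and $N\to\infty$ it raises their limiting bound from $e^{-2(s-2)^2}$ to $e^{-(s-1)(s-2)}$.
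\end{abstract}

\section{Introduction}

The interleaver of a turbo code should send nearby symbols to distant positions, and its spread measures how well it does so \cite{DD}. We use the definition of \cite{Crozier}. An interleaver of blocklength $N$ is a permutation $\pi$ of $\{0,1,\ldots,N-1\}$, and its spread is
\begin{equation}
\min_{i\neq j}\big(|i-j|_N+|\pi(i)-\pi(j)|_N\big),
\end{equation}
where $|a-b|_N=\min(|a-b|,N-|a-b|)$.

The spread lies between $2$ and $\sqrt{2N}$ \cite{BG}. Let $A_s$ be the event that a uniformly random interleaver has spread at least $s$. Since $A_2$ is certain, we take $s\geq 3$ throughout. For $N\geq 2s-1$ put
\begin{equation}
p=\frac{(N-2s+3)^{s-1}(N-2s+2)^{s-1}}{(N-1)(N-2)\cdots(N-2s+2)}.
\end{equation}
The theorem of Mazumdar, Banerjee and Chaturvedi \cite[eq.~(8)]{MBC} asserts that
\begin{equation}\label{claim}
P(A_s)\geq p^N .
\end{equation}
Their argument is meant to apply whenever some interleaver has spread at least $s$. It rests on a correlation inequality \cite[eq.~(21)]{MBC} for which no proof is given.

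In that generality (\ref{claim}) is false, so no proof of the full statement is possible. We give counterexamples with $s=\sqrt{2N}$, and we prove (\ref{claim}) whenever $N\geq 8(s-1)(s-2)$. This covers all $s\leq 1+\frac14\sqrt{2N}$. We do not determine where, between these two values of $s$, the inequality stops being true.

We know of no earlier complete proof in such a range. The closest work is that of Blackburn, Homberger and Winkler \cite{BHW}, who use $|a-b|$ in place of $|a-b|_N$. By inclusion--exclusion they show that, for fixed $s$, the corresponding probability tends to $e^{-(s-1)(s-2)}$. Their error term is smaller than this main term only for $s=O(\sqrt{\log N})$. A general tool for lower bounds of this kind is the lopsided local lemma \cite{ES}, \cite{LS}. Our proof needs neither inclusion--exclusion nor the local lemma. It takes the exchange of two entries from the graph packing theorem of Sauer and Spencer \cite{SS}, and counts exchanges in both directions as in the switching method \cite{McKay}. These two ideas are classical, and only their application here is ours.

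We will use the notation
\begin{align}
w_m&=2\max(s-1-m,\,0), \qquad m\geq 1,\nonumber\\
D&=\sum_{m\geq1}w_m=(s-1)(s-2).
\end{align}
Taking the factors in the denominator of $p$ two at a time gives
\begin{equation}\label{prod}
p=\prod_{m=1}^{s-1}\Big(1-\frac{w_m}{N-2m+1}\Big)\Big(1-\frac{w_m}{N-2m}\Big).
\end{equation}

Section II contains the counterexamples. Section III, which can be read independently, contains the proof of the corrected theorem. In Section IV we deduce the tightened and limiting bounds of \cite{MBC}, and Section V sums up.

\section{Interleavers With Maximum Spread}

When $s=\sqrt{2N}$, an interleaver of spread $s$ is determined by its first $s-1$ entries, and this leaves too few interleavers for (\ref{claim}) to hold. Linear interleavers attaining this spread go back to \cite{DD}. The arcs used below are cross-sections of the diamonds in the packing arguments of \cite{BG} and \cite{BHT}.

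\medskip
{\bf Theorem 1:} Let $s\geq 40$ be even and let $N=s^2/2$. Then
\begin{equation}\label{counter}
0<P(A_s)\leq \frac{N^{s-1}}{N!}<e^{-5N}\leq p^N .
\end{equation}

{\bf Proof:} Write $s=2t$, so that $N=st=2t^2$. We prove the four inequalities from left to right.

Since $s-1$ is coprime to $N$, the map $\pi(i)=(s-1)i \bmod N$ is an interleaver. If its spread were less than $s$, there would be integers $x\neq0$ and $y$ with $|x|+|y|<s$ and $x+y\equiv sx \pmod{st}$. Then $s$ divides $x+y$, so $x+y=0$. Hence $t$ divides $x$, and $|x|+|y|=2|x|\geq s$, a contradiction.

Now let $\pi$ be any interleaver with spread at least $s$, and let $0\leq i\leq N-s$. For $0\leq u\leq s-1$ put $r_u=\min(u,s-1-u)$ and consider the arc
\[
I_u=\{y:\ |y-\pi(i+u)|_N\leq r_u\}.
\]
These arcs are disjoint, because for $u<v$,
\[
|\pi(i+u)-\pi(i+v)|_N\geq s-(v-u)>r_u+r_v .
\]
Their sizes add up to $2(1+3+\cdots+(2t-1))=N$, so they partition $\{0,\ldots,N-1\}$. The last arc is the single value $\pi(i+s-1)$, which is therefore determined by the preceding $s-1$ values. Thus $\pi(0),\ldots,\pi(s-2)$ determine $\pi$, and there are at most $N^{s-1}$ such interleavers.

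Next, $N!\geq (N/e)^N$ and $s/N=2/s$ give
\[
\frac1N\ln\frac{N^{s-1}}{N!}\leq 1-\Big(1-\frac2s\Big)\ln N\leq 1-0.95\ln 800<-5 .
\]

Finally, the reciprocals of the two factors with index $m$ in (\ref{prod}) are $1+w_m/(N-2s+3)$ and $1+w_m/(N-2s+2)$. Since $N-2s+2=(s-2)^2/2$,
\[
\ln\frac1p\leq\frac{2D}{N-2s+2}=\frac{4(s-1)}{s-2}\leq 5 .
\]
This proves (\ref{counter}). \hfill$\square$

\section{Interleavers With Moderate Spread}

{\bf Theorem 2:} Let $s\geq3$ and $D=(s-1)(s-2)$. If $N>4D$, then
\begin{equation}\label{main}
P(A_s)\geq \exp\Big(-\frac{ND}{N-4D}\Big).
\end{equation}
In particular, if $N\geq 8D$, then
\begin{equation}\label{corrected}
P(A_s)\geq e^{-2D}\geq p^N .
\end{equation}

{\bf Proof:} View $\pi$ as the set of \emph{points} $(i,\pi(i))$ in an $N\times N$ array, where the cell $(x,y)$ lies in column $x$ and row $y$. Call two cells $(x,y)$ and $(x',y')$ \emph{close} if $x\neq x'$, $y\neq y'$ and
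\[
|x-x'|_N+|y-y'|_N<s .
\]
A pair of positions is \emph{bad} for $\pi$ if the two corresponding points are close. Thus $A_s$ is the event that no pair is bad.

A cell is close to at most $w_m$ cells of a column at distance $m$ from it. At most two columns lie at each distance, so for every $a$,
\begin{equation}\label{sum}
\sum_{l\neq a}w_{|a-l|_N}\leq 2D .
\end{equation}
Call a cell \emph{covered} by $\pi$ if it is close to a point of $\pi$. As $\pi$ has one point in each column, (\ref{sum}) shows that every column has at most $2D$ covered cells. By symmetry, so does every row.

List the $M=\binom N2$ pairs of positions in any order. Let $\Omega_k$ be the set of interleavers for which none of the first $k$ pairs is bad. If $\{a,b\}$ is the $k$th pair, we claim that
\begin{equation}\label{switch}
(N-4D)\,|\Omega_{k-1}\setminus\Omega_k|\leq w_{|a-b|_N}\,|\Omega_k| .
\end{equation}

Take $\pi\in\Omega_{k-1}\setminus\Omega_k$, so that $\{a,b\}$ is bad for $\pi$. Exchanging the entries in positions $a$ and $j$ gives an interleaver $\sigma$ with new points $(a,\pi(j))$ and $(j,\pi(a))$. Allow the exchange if neither of these cells is covered by $\pi$, and $j\neq b$. Each of the two cells rules out at most $2D$ values of $j$, and both rule out $j=a$. So at least $N-(4D-1)-1=N-4D$ exchanges are allowed.

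After an allowed exchange, neither new point is close to an unmoved point. In particular $\{a,b\}$ is no longer bad. Also, the two new points are as far apart as the two points they replace. So no new bad pair appears, and $\sigma\in\Omega_k$.

Conversely, fix $\sigma\in\Omega_k$. An allowed exchange leading to $\sigma$ is determined by $j$, since repeating it recovers $\pi$. The cell $(a,\sigma(j))=(a,\pi(a))$ must be close to $(b,\sigma(b))=(b,\pi(b))$, which leaves at most $w_{|a-b|_N}$ choices of $j$. This proves (\ref{switch}).

By (\ref{switch}) and $1+x\leq e^x$,
\[
|\Omega_{k-1}|\leq|\Omega_k|\exp\Big(\frac{w_{|a-b|_N}}{N-4D}\Big).
\]
By (\ref{sum}), the sum of $w_{|a-b|_N}$ over all $M$ pairs is at most $ND$. Applying the last inequality for $k=1,\ldots,M$ therefore gives
\[
N!=|\Omega_0|\leq|\Omega_M|\exp\Big(\frac{ND}{N-4D}\Big),
\]
which is (\ref{main}).

If $N\geq8D$, then $ND/(N-4D)\leq2D$. Both factors with index $m$ in (\ref{prod}) lie between $0$ and $e^{-w_m/N}$, so $p\leq e^{-2D/N}$. This gives (\ref{corrected}). \hfill$\square$

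\section{Recovering the Tightened Bound}

In \cite[eq.~(26)]{MBC} the exponent $N$ in (\ref{claim}) is lowered to $N-\lfloor N/(s-1)\rfloor$, which gives a bound with limit $e^{-2(s-2)^2}$. Since $p\leq 1$, this stronger claim also fails in the cases of Theorem~1. For $s\geq4$ it holds in nearly the same range as (\ref{corrected}), and there its limiting value is itself a lower bound.

\medskip
{\bf Corollary:} If $s\geq4$ and $N\geq 8s(s-1)$, then
\begin{equation}
P(A_s)\geq e^{-2(s-2)^2}\geq p^{\,N-\lfloor N/(s-1)\rfloor}.
\end{equation}

{\bf Proof:} Here $4D/N\leq (s-2)/(2s)$, and so
\[
\frac{N}{N-4D}\leq\frac{2s}{s+2}\leq\frac{2(s-2)}{s-1},
\]
the last step being equivalent to $s\geq4$. The first inequality now follows from (\ref{main}). The second follows from $p\leq e^{-2D/N}$ and $N-\lfloor N/(s-1)\rfloor\geq N(s-2)/(s-1)$. \hfill$\square$

\medskip
For $s=3$ our count does not give the tightened bound at finite $N$. For all sufficiently large $N$ that case follows from the known expansion
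\[
P(A_3)=e^{-2}\big(1-4/N+O(N^{-2})\big)
\]
of \cite{AL} (see also \cite[Proposition~2.1]{Tauraso}). Indeed, in this case $\ln p=-4/N-10/N^2+O(N^{-3})$, so the tightened bound is at most $p^{N/2}=e^{-2}(1-5/N+O(N^{-2}))$.

For every fixed $s\geq3$, letting $N\to\infty$ in (\ref{main}) gives
\begin{equation}\label{limit}
\liminf_{N\to\infty}P(A_s)\geq e^{-(s-1)(s-2)}\geq e^{-2(s-2)^2}.
\end{equation}
So the limiting bound \cite[eq.~(30)]{MBC} is correct for every $s$, and (\ref{limit}) improves it when $s\geq4$. For $s=4$, for example, the limiting fraction guaranteed rises from about $0.034\%$ to about $0.248\%$.

The first inequality in (\ref{limit}) cannot be improved. Since $|a-b|_N\leq|a-b|$, the probability $P(A_s)$ is at most the one studied in \cite{BHW}, which tends to $e^{-(s-1)(s-2)}$ by Theorem~1 of that paper.

\section{Conclusion}

The lower bound of \cite{MBC} needs a restriction on $s$, as it fails at $N=s^2/2$ for even $s\geq40$. For $s\geq 3$ and $N\geq8(s-1)(s-2)$ it follows from one double count of exchanges. The count also gives the tightened bound for $s\geq4$ and $N\geq8s(s-1)$, and it is asymptotically exact for each fixed $s$. Finding the exact range in which (\ref{claim}) holds remains open.

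\end{document}
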